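# The Last Iterate of Stochastic Proximal Point Methods: Rates and Convergence from the Noise at One Minimizer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the stochastic proximal point method for closed convex losses on a separable Hilbert or Hadamard space, assuming only that the noise at one minimizer has finite variance. The losses may be non-smooth, grow arbitrarily fast, or take the value $+\infty$. For stepsizes $\alpha_k=\alpha_0k^{-\beta}$, $\beta\in[0,1]$, we prove that the last iterate obeys the same dimension-free bound on the Moreau-smoothed objective as the iterates do on average, up to a factor $\log^3n$. It follows that independent random projections onto closed convex sets with a common point have mean squared residual $O(\log^2n/n)$. The same argument shows that the last iterate of stochastic gradient descent on convex $L$-smooth losses loses no polynomial factor at any constant stepsize up to $1/L$. For proximal steps on quadratic losses with a constant stepsize, we remove the logarithms. We also determine which non-increasing, square-summable stepsizes make the iterates converge weakly, with probability one, on every such problem: exactly those with $\liminf_k k\alpha_k>0$.

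## 1 Introduction

In this paper, we ask what can be guaranteed, with no restriction on the growth of the losses, for the problem

$$
\text{minimize } F(x)=\mathbb E[f(x;S)]\quad\text{subject to } x\in\mathcal X. \tag{1}
$$

Here $\mathcal X$ is a closed convex subset of a separable Hilbert space or, more generally, a separable Hadamard space, with distance $d$. Each $f(\cdot;s):\mathcal X\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex, so random constraints are allowed. Given i.i.d. samples $S_k$, the stochastic proximal point method iterates

$$
x_{k+1}=\operatorname{prox}_{\alpha_k}(x_k;S_k),\qquad 
\operatorname{prox}_\alpha(x;s):=\operatorname*{argmin}_{z\in\mathcal X}\Big\{f(z;s)+\frac{d(x,z)^2}{2\alpha}\Big\}. \tag{2}
$$

We write $f_\alpha(x;s)$ for the minimum value in (2), the Moreau envelope, and set $F_\alpha(x)=\mathbb E[f_\alpha(x;S)]$.

Asi and Duchi [1] showed that this method and its accurate approximations are stable as soon as the subgradients at the optimum have a second moment. Stability is only boundedness, however. Their convergence theorem also uses finite dimension and second moments at every other point, and their non-asymptotic rates use Lipschitz continuity or strong convexity. The deterministic proximal point method needs none of these hypotheses [7, 11]. We show that the stochastic method does not need them either. Our one assumption is the following.

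**Assumption A.** There are $x^\star\in\mathcal X$ and $\sigma<\infty$ such that $f(x^\star;S)$ is integrable and, with $F^\star=F(x^\star)$,
$$
F_\alpha(x)\ge F^\star-\alpha\sigma^2/2\qquad\text{for all }x\in\mathcal X,\ \alpha>0 .
$$

As $F\ge F_\alpha$, the point $x^\star$ minimizes $F$. In Hilbert space, the assumption holds whenever subgradients certifying the optimality of $x^\star$ have variance at most $\sigma^2$ (Lemma 2). It holds with $\sigma=0$ for the easy problems of [1], in which all losses share a minimizer.

Under Assumption A alone, $F(x_n)$ may be infinite for every $n$. We therefore measure error by the smoothed gap
$$
G_\alpha(x):=F_\alpha(x)-F^\star+\alpha\sigma^2\ \ge\ F_\alpha(x)-\inf F_\alpha\ \ge 0,
$$
and convert to bounds on $F$ when more is known. Let
$$
R=d(x_1,x^\star),\qquad B_n=R^2+\sigma^2\sum_{k=1}^n\alpha_k^2 .
$$
The usual telescoping argument gives $\sum_{k\le n}\alpha_k\mathbb E[G_{\alpha_k}(x_k)]\le B_n$. This controls the iterates on average. Our three groups of results concern the iterates themselves.

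1. In Section 3, we prove that the last iterate of (2) satisfies
$$\mathbb E[G_{\alpha_n}(x_n)]\lesssim \frac{B_n\log^3n}{n\alpha_n}$$
for $\alpha_k=\alpha_0k^{-\beta}$, $\beta\in[0,1]$. The constant stepsize $R/(\sigma\sqrt n)$ gives the rate $\sigma R\log^3n/\sqrt n$. We deduce nearly optimal last-iterate rates for random projections and for smooth stochastic gradient descent (SGD) with large stepsizes.

2. In Section 4, we prove almost sure weak convergence for all accurate model-based methods, with non-increasing, square-summable stepsizes satisfying $\liminf k\alpha_k>0$. The classical conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ suffice if $F$ is finite or if $\mathcal X\subset\mathbb R^m$.

3. Also in Section 4, we show that the condition $\liminf k\alpha_k>0$ cannot be weakened. Every non-increasing stepsize sequence that violates it fails on an easy problem in $\ell^2$.

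Our rates require exact proximal steps. We do not know whether the logarithms are necessary for non-quadratic losses.

### 1.1 Related work

Last-iterate analyses in the style of Shamir and Zhang [18] compare the current point with earlier iterates, and so need control of the noise at those iterates. Results for proximal methods [20, 22] obtain this control from smoothness or Lipschitz-type hypotheses. For $L$-smooth losses, Attia et al. [2] and Garrigos et al. [10] need only the variance at the optimum, but pay a polynomial factor, which in [2] is $n^{\alpha L/2}$.

In Hilbert space, iteration (2) with constant stepsize is SGD on the envelopes $f_\alpha$, which are $(1/\alpha)$-smooth. The factor is then $\sqrt n$, and it cancels the entire rate $\sigma R/\sqrt n$. Without noise it leaves the rate $n^{-1/2}$, which improved the $n^{-1/4}$ of Evron et al. [9] for linear systems. Dereziński and Dong [8] obtain $n^{-3/4}$ for quadratics. We obtain $n^{-1}$, up to logarithms, for all convex losses.

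On convergence of the iterates, Bianchi [6] proves convergence of averages for random monotone operators in $\mathbb R^m$, and of the iterates under further hypotheses. Madariaga [14] treats Hilbert spaces, assuming among other things that the losses have a common domain of subdifferentiability. In Hadamard spaces, Bačák [4] assumes local compactness and a Lipschitz-type growth condition. Pischke [16] removes compactness and keeps a growth condition.

Several of our tools are borrowed. The final step in the proof of Theorem 1 is the suffix-averaging argument of [18]. Hermer, Luke and Sturm [12] use synchronous couplings of firmly nonexpansive random maps, and our dyadic summation is the usual proof of a borderline Besov embedding. The main new step is to couple the method with its own time shift, which bounds the noise at each individual iterate. Proposition 3 is in the spirit of Stein's square function argument [19], and the counterexample follows great circles as in Hundal's example [13].

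**Notation.** The point $x_1$ is deterministic, $\mathcal F_k=\sigma(S_1,\dots,S_k)$, and $S$ is a sample independent of all $S_k$. We write $\lg=\log_2$. Losses, models and their proximal maps are assumed jointly measurable.

## 2 Methods

**The space.** A Hadamard space is a complete geodesic space of non-positive curvature. We write $(1-\lambda)x+\lambda y$ for points on the geodesic from $x$ to $y$. We use only the following facts [3, Chs. 1–3], all familiar in Hilbert space.

- The distance is jointly convex along geodesics, and
$$
d(x,y')^2+d(y,x')^2\le d(x,y)^2+d(x',y')^2+2\,d(x,x')\,d(y,y'). \tag{3}
$$
- If $h$ is proper, closed and convex, the proximal step $x^+$ from $x$ with stepsize $\alpha$ exists, is unique, and satisfies, for all $z$,
$$
d(x^+,z)^2+d(x,x^+)^2+2\alpha h(x^+)\le d(x,z)^2+2\alpha h(z). \tag{4}
$$
The envelope $h_\alpha$ is convex and increases to $h$ as $\alpha\downarrow0$.
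- A bounded sequence converges weakly to $x$ if and only if
$$
\liminf_k\,[d(x_k,y)^2-d(x_k,x)^2]\ge d(x,y)^2\quad\text{for all }y\in\mathcal X. \tag{5}
$$
This says that $x$ is the asymptotic center of every subsequence. Bounded sequences have weakly convergent subsequences, and closed convex functions are lower semicontinuous along them.

**Proximal steps.** The next lemma compares a proximal step with a fixed point $y$ and with a second proximal step.

**Lemma 1.** *Let $h$ be proper, closed and convex. Let $x^+$ and $y^+$ be its proximal steps from $x$ and $y$, with stepsizes $\alpha$ and $\alpha'$. Then for all $z$,*
$$
d(x^+,y)^2\le d(x,y)^2+d(y,z)^2+2\alpha[h(z)-h(x^+)], \tag{6}
$$
$$
d(x^+,y^+)^2+[d(x,x^+)-d(y,y^+)]^2\le d(x,y)^2+2(\alpha-\alpha')[h(y^+)-h(x^+)]. \tag{7}
$$

*Proof.* For (6), add (4) to (3) with $x'=x^+$ and $y'=z$, and use $2ab-a^2\le b^2$. For (7), add (4) for $x$ with $z=y^+$, (4) for $y$ with $z=x^+$, and (3) with $x'=x^+$, $y'=y^+$. ∎

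**The noise assumption.** Although it is stated globally, Assumption A follows from conditions at or near $x^\star$.

**Lemma 2.** *Let $f(x^\star;S)$ be integrable. Each of the following implies Assumption A.*

*(i) $\mathcal X$ lies in a Hilbert space, and there are subgradients $g(s)\in\partial f(x^\star;s)$ whose mean $\bar g$ satisfies $\langle\bar g,x-x^\star\rangle\ge0$ on $\mathcal X$, with $\mathbb E\|g(S)-\bar g\|^2\le\sigma^2$.*

*(ii) The point $x^\star$ minimizes $F$. For every $x$ near $x^\star$, $f(x;S)$ is integrable and $f(z;s)\ge f(x;s)-M_x(s)d(x,z)$ for all $z$, where $\mathbb E[M_x(S)^2]\le\sigma^2$.*

*Proof.* In case (i), let $\xi=g-\bar g$. Then $f(z;s)\ge f(x^\star;s)+\langle\xi(s),z-x^\star\rangle$ on $\mathcal X$, so
$$f_\alpha(x;s)\ge f(x^\star;s)+\langle\xi(s),x-x^\star\rangle-\alpha\|\xi(s)\|^2/2.$$
Take expectations.

In case (ii), $f_\alpha(x;s)\ge f(x;s)-\alpha M_x(s)^2/2$ gives the required inequality near $x^\star$. For general $x$, moving $x$ and its proximal point toward $x^\star$ shows that
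$$f_{\lambda\alpha}((1-\lambda)x^\star+\lambda x;s)\le(1-\lambda)f(x^\star;s)+\lambda f_\alpha(x;s).$$
Take $\lambda>0$ small and take expectations. ∎

**The smoothed gap.** The gap at one scale controls the length of a step and the gap at all smaller scales.

**Lemma 3.** *Under Assumption A, $F_\gamma$ is finite, convex, and Lipschitz on bounded sets. For $0<\alpha\le\gamma$,*
$$
\mathbb E[d(x,\operatorname{prox}_\gamma(x;S))^2]\le4\gamma G_\gamma(x),\qquad \alpha(F_\alpha(x)-F^\star)\le2\gamma G_\gamma(x).
$$

*Proof.* Since $f_\gamma(x;s)\le f(x^\star;s)+d(x,x^\star)^2/(2\gamma)$, the convex function $F_\gamma$ is bounded on bounded sets. Let $z=\operatorname{prox}_\gamma(x;s)$ and $q=d(x,z)$. Using $z$ as a candidate in three other envelopes, and suppressing $s$, gives
$$
f_{2\gamma}(x)\le f_\gamma(x)-\frac{q^2}{4\gamma},\qquad 
\alpha f_\alpha(x)\le\alpha f_\gamma(x)+\Big(1-\frac\alpha\gamma\Big)\frac{q^2}2,
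$$
$$
f_\gamma(y)\le f_\gamma(x)+\frac{2q\,d(x,y)+d(x,y)^2}{2\gamma}.
$$
The first inequality and $F_{2\gamma}\ge F^\star-\gamma\sigma^2$ give $\mathbb E[q^2]\le4\gamma G_\gamma(x)$. The second then gives $\alpha(F_\alpha(x)-F^\star)\le(2\gamma-\alpha)G_\gamma(x)$. The third gives the Lipschitz property. ∎

**Accurate models.** In Section 4, as in [1], we allow $x_{k+1}$ to be the proximal step from $x_k$ on a proper closed convex model $f_{x_k}(\cdot;S_k)\le f(\cdot;S_k)$. We call the models *accurate* if, for some $\epsilon\in(0,1]$ and integrable $C(S)\ge0$,
$$
f(x_{k+1};S_k)\le f_{x_k}(x_{k+1};S_k)+\frac{1-\epsilon}{2\alpha_k}d(x_k,x_{k+1})^2+C(S_k)\alpha_k. \tag{8}
$$
This is condition (C.iv) of [1]. The exact method (2) has $\epsilon=1$ and $C=0$.

## 3 A last-iterate bound and its consequences

**Theorem 1.** *Let Assumption A hold, and let $x_k$ follow iteration (2) with $\alpha_k=\alpha_0k^{-\beta}$, where $\alpha_0>0$ and $\beta\in[0,1]$. For every $n\ge2$,*
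$$
\mathbb E[d(x_n,x_{n+1})^2]\le\frac{64\,B_n\lg^2n}{n}
\qquad\text{and}\qquad
\mathbb E[G_{\alpha_n}(x_n)]\le\frac{169\,B_n\lg^3n}{n\alpha_n}.
$$

With $\beta=\frac12$, the rate is $O(\log^4n/\sqrt n)$ for all $n$, without knowledge of the horizon. We prove the theorem in Section 3.1, after giving three consequences. The first returns to the original objective.

**Corollary 1.** *Let Assumption A hold, and let (2) use a constant stepsize $\alpha$.*

*(a) Suppose $\mathcal X$ lies in a Hilbert space and there are subgradients with $\mathbb E\|f'(x;S)\|^2\le\Gamma(\|x-x^\star\|)$, for an arbitrary non-decreasing function $\Gamma$. Let $\alpha=a/\sqrt n$ and $B=R^2+a^2\sigma^2$. With probability at least $1-2\delta$,*
$$
F(x_n)-F^\star\le\frac1{\sqrt n}\Big[\frac{169\,B\lg^3n}{a\delta}+\frac a2\,\Gamma\big(\sqrt{B/\delta}\big)\Big].
$$

*(b) If $f(\cdot;s)$ is $M(s)$-Lipschitz and $\mathbb E[M(S)^2]\le M^2$, then*
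$$
\mathbb E[F(x_n)]-F^\star\le169\Big(\frac{R^2}{\alpha n}+\alpha\sigma^2\Big)\lg^3n+8M\Big(\frac R{\sqrt n}+\alpha\sigma\Big)\lg n .
$$

*Proof.* For (a), the subgradient inequality gives $F(x)\le F_\alpha(x)+\frac\alpha2\Gamma(\|x-x^\star\|)$. Apply Markov's inequality to $G_\alpha(x_n)$ and to $\|x_n-x^\star\|^2$, whose mean is at most $B$ by (9) below. For (b), use $f(x_n;S_n)\le f_\alpha(x_n;S_n)+M(S_n)d(x_n,x_{n+1})$ and Cauchy–Schwarz. ∎

In part (b) we may take $\sigma\le M$. Every stepsize between $R/(M\sqrt n)$ and $R/(\sigma\sqrt n)$ then attains the minimax rate $MR/\sqrt n$ [15], up to logarithms. On easy problems this range is unbounded. The truncated model of [1] does not share this property. On a deterministic problem with large $\alpha$ it takes Polyak steps, whose last iterate can have error of order $MR\,n^{-1/4}$ [21].

Taking the losses to be indicator functions gives the next result.

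**Corollary 2.** *Let $C_s\subset\mathcal X$ be closed convex sets containing $x^\star$, and let $x_{k+1}$ be the projection of $x_k$ onto $C_{S_k}$. Then for $n\ge2$,*
$$
\mathbb E[\operatorname{dist}(x_n,C_S)^2]\le 64R^2\lg^2n/n .
$$

This is sharp up to the logarithms. If $C_S=\{x^\star\}$ with probability $1/n$ and $C_S=\mathcal X$ otherwise, the left side is at least $R^2/(en)$.

Every smooth convex function on a Hilbert space is a Moreau envelope, so the argument also covers SGD. Appendix A gives the details.

**Corollary 3.** *Let each $\psi(\cdot;s)$ be convex with $L$-Lipschitz gradient on a separable Hilbert space, and let $\Psi=\mathbb E[\psi(\cdot;S)]$. Suppose $\psi(x^\star;S)$ is integrable and $\nabla\psi(x^\star;S)$ has mean zero and second moment at most $\sigma^2$. For any $0<\alpha\le1/L$ and $n\ge2$, the iterates $x_{k+1}=x_k-\alpha\nabla\psi(x_k;S_k)$ satisfy*
$$
\mathbb E[\Psi(x_n)]-\Psi(x^\star)\le630\Big(\frac{R^2}{\alpha n}+\alpha\sigma^2\Big)\lg^3n .
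$$

### 3.1 Proof of Theorem 1

Fix a reference level $c\in\mathbb R$ and define
$$
\varphi_k=\mathbb E[f(x_{k+1};S_k)]-c,\qquad \rho_k=\mathbb E[d(x_k,x_{k+1})^2]^{1/2},\qquad e_k=2\alpha_k|\varphi_k|+\rho_k^2 .
$$
Thus $\mathbb E[f_{\alpha_k}(x_k;S_k)]-c=\varphi_k+\rho_k^2/(2\alpha_k)$. The heart of the proof is that no single step can be much worse than the average step. This does not use Assumption A.

**Proposition 1.** *Let $x_k$ follow (2) with the stepsizes of Theorem 1, and let $n\ge2$. Suppose $f(x_{k+1};S_k)$ and $d(x_k,x_{k+1})^2$ are integrable for $k\le n$, and set $\mathcal E=\sum_{k\le n}e_k$. Then*
$$
\rho_n^2\le\frac{8\,\mathcal E\lg^2n}{n}\qquad\text{and}\qquad \alpha_n\varphi_n+\frac{\rho_n^2}2\le\frac{21\,\mathcal E\lg^3n}{n}.
$$

We first deduce the theorem. Take $c=F^\star$ and write $g_k=\mathbb E[G_{\alpha_k}(x_k)]\ge\alpha_k\sigma^2/2$. Inequality (4) with $z=x^\star$ gives
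$$
\mathbb E[d(x_{k+1},x^\star)^2]\le\mathbb E[d(x_k,x^\star)^2]-2\alpha_kg_k+2\alpha_k^2\sigma^2 .
$$
By induction and Lemma 3, all the quantities in Proposition 1 are integrable, and
$$
\mathbb E[d(x_n,x^\star)^2]\le B_n,\qquad\sum_{k\le n}\alpha_kg_k\le B_n,\qquad\rho_k^2\le4\alpha_kg_k. \tag{9}
$$
We have $2\alpha_k\varphi_k=2\alpha_kg_k-2\alpha_k^2\sigma^2-\rho_k^2$. Considering either sign of $\varphi_k$ gives $e_k\le6\alpha_kg_k+2\alpha_k^2\sigma^2$, so $\mathcal E\le8B_n$. The theorem follows from the proposition and the bound $\alpha_n\sigma^2\le B_n/(n\alpha_n)$.

*Proof of Proposition 1.* There are four steps.

**Step 1: the distance traveled.** For $j\le k$, apply (6) with
$$h=f(\cdot;S_k),\qquad x=x_k,\qquad y=x_j,\qquad z=\operatorname{prox}_{\alpha_j}(x_j;S_k).$$
Because $S_k$ is independent of $x_j$, the triple $(x_j,S_k,z)$ has the law of $(x_j,S_j,x_{j+1})$. Taking expectations and summing over $k$ yields
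$$
\mathbb E[d(x_{m+1},x_j)^2]\le\sum_{k=j}^m\big[\rho_j^2+2\alpha_k(\varphi_j-\varphi_k)\big],\qquad j\le m\le n. \tag{10}
$$

**Step 2: coupling with a time shift.** Fix $j,l\ge1$ with $j+l\le n$. Consider the run that skips the samples $S_j,\dots,S_{j+l-1}$:
$$
y_j=x_j,\qquad y_{k+1}=\operatorname{prox}_{\alpha_k}(y_k;S_{k+l})\quad(k\ge j).
$$
The triple $(y_k,S_{k+l},y_{k+1})$ has the law of $(x_k,S_k,x_{k+1})$. The steps from $y_k$ and from $x_{k+l}$ use the same loss, so (7) applies to them. By the triangle inequality in $L^2$,
$$
\mathbb E\big[(d(y_k,y_{k+1})-d(x_{k+l},x_{k+l+1}))^2\big]\ge(\rho_{k+l}-\rho_k)^2 .
$$
The terms $\mathbb E[d(y_k,x_{k+l})^2]$ telescope, leaving
$$
\sum_{k=j}^{n-l}(\rho_{k+l}-\rho_k)^2\le\mathbb E[d(x_{j+l},x_j)^2]+2\sum_{k=j}^{n-l}(\alpha_k-\alpha_{k+l})(\varphi_{k+l}-\varphi_k). \tag{11}
$$

**Step 3: the length of the last step.** For $n\le3$, the first claim follows from $\rho_n^2\le\mathcal E$. For $n\ge4$, let $N$ be the power of two with $n/8<N\le n/4$. Take $l\le N/2$ and $j\in(n-2N,n-N]$.

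The stepsizes are non-increasing, so (10) bounds the first term on the right of (11) by $le_j+\sum_{k=j}^{j+l-1}e_k$. The average of this over the $N$ choices of $j$ is at most $2l\mathcal E/N$.

For the second term, $k\ge j>2N$ and $\beta\le1$ give
$$\alpha_k-\alpha_{k+l}\le\frac lk\,\alpha_{k+l}\le\frac{l}{2N}\,\alpha_{k+l}.$$
That term is therefore at most $\frac l{2N}\sum_k(e_k+e_{k+l})\le l\mathcal E/N$. Since $j\le n-2l$, averaging (11) over $j$ gives
$$
\sum_{k=n-2l+1}^{n-l}(\rho_{k+l}-\rho_k)^2\le\frac{3l\mathcal E}N. \tag{12}
$$

Let $A_l$ be the average of $\rho_{n-l+1},\dots,\rho_n$. By Cauchy–Schwarz and (12),
$$
A_l-A_{2l}=\frac1{2l}\sum_{k=n-2l+1}^{n-l}(\rho_{k+l}-\rho_k)\le\frac{\sqrt l}{2l}\sqrt{\frac{3l\mathcal E}N}\le\sqrt{\frac{\mathcal E}N}.
$$
Also $A_N\le\sqrt{\mathcal E/N}$. Summing over $l=1,2,4,\dots,N/2$ gives
$$\rho_n=A_1\le(1+\lg N)\sqrt{\mathcal E/N}\le\lg n\,\sqrt{8\mathcal E/n},$$
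which is the first claim.

**Step 4: the objective.** Let $a_j=\sum_{k=j}^n\alpha_k$ and $\Phi_j=a_j^{-1}\sum_{k=j}^n\alpha_k\varphi_k$, so that $\Phi_n=\varphi_n$. The right side of (10) with $m=n$ is nonnegative, and $a_j\ge(n-j+1)\alpha_n$. Hence $\Phi_j-\varphi_j\le\rho_j^2/(2\alpha_n)$.

For $n/2<j<n$ we have $\alpha_j\le2\alpha_n$, and the first claim at time $j$ gives $\rho_j^2\le16\,\mathcal E\lg^2n/n$. Therefore
$$
\Phi_{j+1}-\Phi_j=\frac{\alpha_j}{a_{j+1}}(\Phi_j-\varphi_j)\le\frac{\rho_j^2}{\alpha_n(n-j)}\le\frac{16\,\mathcal E\lg^2n}{n\alpha_n(n-j)} .
$$
At $j_0=\lfloor n/2\rfloor+1$ we have $\Phi_{j_0}\le\mathcal E/(n\alpha_n)$, and $\sum_{j=j_0}^{n-1}(n-j)^{-1}\le\lg n$. Thus $\alpha_n\varphi_n\le(1+16\lg^3n)\mathcal E/n$. Adding $\rho_n^2/2$ proves the second claim. ∎

### 3.2 Quadratic losses

When the proximal maps are affine, we can add up the effects of skipping each sample, and the logarithms disappear.

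**Proposition 2.** *Let Assumption A hold, let $\mathcal X$ be a Hilbert space, and let (2) use a constant stepsize $\alpha$. Suppose each map $\operatorname{prox}_\alpha(\cdot;s)$ is affine, as it is for a convex quadratic on a closed affine subspace. Then*
$$
\mathbb E[G_\alpha(x_n)]\le5\Big(\frac{R^2}{\alpha n}+\alpha\sigma^2\Big).
$$

In particular, the randomized Kaczmarz method on any consistent linear system satisfies $\mathbb E[\operatorname{dist}(x_n,C_S)^2]\le10R^2/n$.

*Proof.* For $i<k$, let $x_k^{(i)}$ be the iterate at time $k$ when $S_i$ is skipped. It has the law of $x_{k-1}$. Set $v_k=\sum_{i<k}(x_k-x_k^{(i)})$ and $r_k=x_k-x_{k+1}=\alpha\nabla f_\alpha(x_k;S_k)$.

If $J_k$ is the linear part of $\operatorname{prox}_\alpha(\cdot;S_k)$, then $v_1=0$ and $v_{k+1}=J_kv_k-r_k$. Firm nonexpansiveness gives $\|J_kv\|^2+\|v-J_kv\|^2\le\|v\|^2$, so
$$
\begin{aligned}
\|v_{k+1}\|^2&=\|J_kv_k\|^2+2\langle v_k-J_kv_k,r_k\rangle-2\langle v_k,r_k\rangle+\|r_k\|^2\\
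&\le\|v_k\|^2-2\langle v_k,r_k\rangle+2\|r_k\|^2 .
\end{aligned}
$$
Convexity of $f_\alpha(\cdot;S_k)$ gives $\mathbb E\langle v_k,r_k\rangle\ge\alpha(k-1)(g_k-g_{k-1})$ for $k\ge2$. Summing over $k\le n$ yields
$$\alpha\Big(ng_n-\sum_{k\le n}g_k\Big)\le\sum_{k\le n}\rho_k^2.$$
By (9), $\alpha ng_n\le5B_n$. ∎

## 4 Almost sure convergence

We now turn to convergence of the iterates, for all accurate models. Even without randomness, weak convergence is the most one can expect [11]. Let
$$
b=\frac{4\sigma^2}\epsilon+2\,\mathbb E[C(S)],\qquad B=R^2+\sum_{k=1}^\infty b\,\alpha_k^2,
$$
and let $\mathcal K$ be the set of points that lie in the closure of $\operatorname{dom}f(\cdot;S)$ with probability one.

**Theorem 2.** *Let Assumption A hold, let the models be accurate, and let $B<\infty$. Assume any one of the following.*

*(a) The stepsizes are non-increasing and $\liminf_kk\alpha_k>0$.*

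*(b) $\sum_k\alpha_k=\infty$, and $\operatorname{dom}F$ is dense in $\mathcal K$.*

*(c) $\sum_k\alpha_k=\infty$, and closed bounded subsets of $\mathcal X$ are compact.*

*Then with probability one, $x_k$ converges weakly to a minimizer of $F$.*

The density condition in (b) holds whenever $F$ is finite, and it continues to hold if we add random constraints. Case (a) places no further condition on the problem, and its condition on the stepsizes is necessary.

**Theorem 3.** *Let $\alpha_k>0$ be non-increasing with $\liminf_kk\alpha_k=0$, and let $\delta\in(0,1)$. There are a distribution over squared hinge losses on $\ell^2$, all minimized at the origin, and a unit vector $x_1$, such that with probability at least $1-\delta$ the iterates (2) do not converge weakly.*

We prove Theorem 3 in Appendix B. The two theorems give a characterization.

**Corollary 4.** *Let $\alpha_k>0$ be non-increasing and square-summable. Iteration (2) converges weakly to a minimizer with probability one, for every problem satisfying Assumption A and every starting point, if and only if $\liminf_kk\alpha_k>0$.*

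For example, $\alpha_k=1/(k\log(k+1))$ satisfies the Robbins–Monro conditions but can fail on an easy problem.

### 4.1 An oscillation inequality

Case (a) rests on the fact that the iterates barely move between times $k$ and $2k$.

**Proposition 3.** *Let Assumption A hold, let the models be accurate, and let the stepsizes be non-increasing. For all $t>0$,*
$$
\sum_{i=1}^\infty\mathbb P\big(\operatorname{diam}\{x_k:2^i\le k\le2^{i+1}\}>t\big)\le\frac{56B}{\epsilon t^2}.
$$

*Proof.* Assume $B<\infty$. We first derive two recursions, which do not need monotone stepsizes. Write
$$\gamma_k=2\alpha_k/\epsilon,\qquad G_k=G_{\gamma_k}(x_k),\qquad p_k=d(x_k,x_{k+1}).$$
Condition (8) and the inequality $f(x_{k+1};S_k)\ge f_{\gamma_k}(x_k;S_k)-p_k^2/(2\gamma_k)$ imply
$$
2\alpha_kf_{x_k}(x_{k+1};S_k)+p_k^2\ge2\alpha_kf_{\gamma_k}(x_k;S_k)+\frac\epsilon2p_k^2-2C(S_k)\alpha_k^2 .
$$
Apply (4) to the model, which lies below $f$. For $y\in\operatorname{dom}F$ this gives
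$$
\mathbb E\Big[d(x_{k+1},y)^2+\frac\epsilon2p_k^2\,\Big|\,\mathcal F_{k-1}\Big]\le d(x_k,y)^2+2\alpha_k(F(y)-F^\star)-\epsilon\gamma_kG_k+b\alpha_k^2. \tag{13}
$$
Applying (6) to the model instead, with $z=\operatorname{prox}_{\alpha_k}(y;S_k)$, gives for every $\mathcal F_{k-1}$-measurable $y$
$$
\mathbb E[d(x_{k+1},y)^2-p_k^2\mid\mathcal F_{k-1}]\le d(x_k,y)^2+2\alpha_k(F_{\alpha_k}(y)-F^\star)+b\alpha_k^2. \tag{14}
$$
Summing (13) with $y=x^\star$ yields
$$
\sum_k\mathbb E\big[\gamma_kG_k+p_k^2/2\big]\le B/\epsilon. \tag{15}
$$

For $i\ge0$, let $j_i$ minimize $\mathbb E[\gamma_jG_j]$ over $2^i\le j<2^{i+1}$. Then
$$
\sum_i2^i\,\mathbb E[\gamma_{j_i}G_{j_i}]\le\sum_k\mathbb E[\gamma_kG_k]. \tag{16}
$$
Take $y=x_{j_i}$ in (14). For $k\ge j_i$ we have $\alpha_k\le\gamma_{j_i}$, so Lemma 3 bounds the middle term on the right by $4\gamma_{j_i}G_{j_i}$. Stopping when $d(x_k,x_{j_i})$ first exceeds $t$, we obtain
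$$
t^2\,\mathbb P\Big(\max_{j_i\le k\le2^{i+2}}d(x_k,x_{j_i})>t\Big)\le12\cdot2^i\,\mathbb E[\gamma_{j_i}G_{j_i}]+\sum_{2^i\le k<2^{i+2}}\big(\mathbb E[p_k^2]+b\alpha_k^2\big). \tag{17}
$$
By (15) and (16), the right sides sum to at most $14B/\epsilon$. Replacing $t$ by $t/2$ proves the proposition. ∎

### 4.2 Proof of Theorem 2

By (13) and the Robbins–Siegmund theorem [17], $d(x_k,y)$ converges almost surely for each minimizer $y$. By separability, this holds for all minimizers simultaneously. We work on this event, on which we may also assume $\sum_k\gamma_kG_k<\infty$ by (15).

**Every subsequence along which $G_k\to0$ converges weakly to a minimizer.** Fix $\lambda>0$. If $\gamma_k\le\lambda$, then $F_\lambda\le F_{\gamma_k}$, and otherwise Lemma 3 applies. Along the subsequence, therefore,
$$
F_\lambda(x_k)-F^\star\le\max\{G_k,\,2\gamma_kG_k/\lambda\}\to0 .
$$
Each weak cluster point $y$ thus satisfies $F_\lambda(y)\le F^\star$. Letting $\lambda\downarrow0$, monotone convergence gives $F(y)\le F^\star$. If $y,y'$ are two such points, then $d(x_k,y)^2-d(x_k,y')^2$ converges. By (5), its limit is at least $d(y,y')^2$ and at most $-d(y,y')^2$. So $y=y'$.

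**Case (a).** The numbers $2^i\gamma_{j_i}\ge j_i\alpha_{j_i}$ are bounded away from zero, so (16) gives $G_{j_i}\to0$ almost surely. Hence $x_{j_i}$ converges weakly to a minimizer. By (17) and the Borel–Cantelli lemma, $\max_{2^{i+1}\le k\le2^{i+2}}d(x_k,x_{j_i})\to0$. The whole sequence therefore has the same weak limit.

**Cases (b) and (c).** On each sample path, choose $\delta_k\downarrow0$ with $\sum_k\alpha_kG_k/\delta_k<\infty$, and call $k$ *good* if $G_k\le\delta_k$. The stepsizes at the other indices are summable, so there are infinitely many good indices. If $l(k)$ is the first good index at or after $k$, then
$$
\sum_{k\le i<l(k)}\alpha_i\to0, \tag{18}
$$
and $x_{l(k)}$ converges weakly to a minimizer $x_\infty$. In case (c) this convergence is strong. Since $d(x_k,x_\infty)$ converges, we conclude that $x_k\to x_\infty$.

In case (b), fix $y$ in a countable dense subset of $\operatorname{dom}F$, and let $Z_k=(1+d(x_k,y)^2)^{1/2}$. Jensen's inequality and (13) give
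$$
\mathbb E[Z_{k+1}\mid\mathcal F_{k-1}]\le Z_k+\alpha_k(F(y)-F^\star)+b\alpha_k^2/2 .
$$
Because $|Z_{k+1}-Z_k|\le p_k$, the martingale part of $Z_k$ converges almost surely by (15). With (18), this gives $Z_{l(k)}\le Z_k+o(1)$. The iterates are bounded and $d(x_k,x_\infty)$ converges, so (5) for the sequence $x_{l(k)}$ implies
$$
\liminf_k\,[d(x_k,y)^2-d(x_k,x_\infty)^2]\ge d(x_\infty,y)^2. \tag{19}
$$
By continuity, (19) holds for all $y\in\mathcal K$.

Let $z$ be any weak cluster point of $x_k$. The function $D(x)=\mathbb E[\operatorname{dist}(x,\operatorname{dom}f(\cdot;S))^2]$ is convex and continuous, and $D(x_k)\le4\gamma_kG_k\to0$ by Lemma 3. Hence $D(z)=0$, that is, $z\in\mathcal K$. Add (19) with $y=z$ to inequality (5) for a subsequence converging weakly to $z$, tested at $x_\infty$. This gives $0\ge2d(z,x_\infty)^2$, so $x_\infty$ is the only weak cluster point. ∎

## Appendix A: Proof of Corollary 3

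As $\psi(\cdot;s)$ has $(1/\alpha)$-Lipschitz gradient, $\psi^*(\cdot;s)-\frac\alpha2\|\cdot\|^2$ is convex. Its conjugate $f(\cdot;s)$ satisfies $f_\alpha=\psi$ and $\operatorname{prox}_\alpha(x;s)=x-\alpha\nabla\psi(x;s)$ [5, Thm. 18.15]. Thus SGD is iteration (2). Smoothness gives the integrability that Proposition 1 requires.

Take $c=\Psi(x^\star)$, and let
$$\Delta_k=\mathbb E[\Psi(x_k)]-c=\varphi_k+\frac{\rho_k^2}{2\alpha},\qquad U_k=\mathbb E\|\nabla\psi(x_k;S_k)-\nabla\psi(x^\star;S_k)\|^2.$$
Smooth convex functions satisfy
$$\psi(y)\ge\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac\alpha2\|\nabla\psi(y)-\nabla\psi(x)\|^2.$$
Applying this to $x_k$ and $x^\star$ in both orders gives
$$
\alpha U_k\le2\Delta_k,\qquad\mathbb E\langle\nabla\psi(x_k;S_k),x_k-x^\star\rangle\ge\Delta_k+\alpha U_k/2 .
$$
Young's inequality gives $\rho_k^2\le\frac32\alpha^2U_k+3\alpha^2\sigma^2$. Combining these,
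$$
\mathbb E\|x_{k+1}-x^\star\|^2\le\mathbb E\|x_k-x^\star\|^2-\alpha\Delta_k+3\alpha^2\sigma^2 .
$$
Moreover, $e_k\le2\alpha\Delta_k+2\rho_k^2\le8\alpha\Delta_k+6\alpha^2\sigma^2$. Hence $\mathcal E\le8R^2+30n\alpha^2\sigma^2$, and Proposition 1 gives the result. ∎

## Appendix B: Proof of Theorem 3

Let $w_0,w_1,\dots$ be an orthonormal basis of $\ell^2$, and let $x_1=w_1$. In stage $j$, increasingly rare losses drag the iterate from $w_j$ to $w_0$ and then to $w_{j+1}$. The stepsizes in this stage have such a small sum that the losses of earlier stages cannot interfere.

**The path.** Let $n_j=10\cdot2^j$ and $\theta_j=\pi/(2n_j)$. Set $u_{j,0}=w_j$, and for $1\le i\le n_j$ define
$$
\begin{aligned}
u_{j,i}&=\cos(i\theta_j)w_j+\sin(i\theta_j)w_0,& t_{j,i}&=-\sin(i\theta_j)w_j+\cos(i\theta_j)w_0,\\
u_{j,n_j+i}&=\cos(i\theta_j)w_0+\sin(i\theta_j)w_{j+1},& t_{j,n_j+i}&=-\sin(i\theta_j)w_0+\cos(i\theta_j)w_{j+1}.
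\end{aligned}
$$
Let $H_{j,i}=\{x:\langle t_{j,i},x\rangle\ge0\}$ for $1\le i\le2n_j$. Direct calculation gives three facts.

- The projection of $u_{j,i-1}$ onto $H_{j,i}$ is $\cos(\theta_j)u_{j,i}$.
- $H_{j,i}$ contains $u_{j,i'}$ for all $i'\ge i$, and $w_{j'}$ for all $j'>j$.
- $\prod_j\cos(\theta_j)^{2n_j}\ge1-\sum_jn_j\theta_j^2=1-\pi^2/40>3/4$.

**The losses.** Choose integers $Q_j\ge4n_j2^j/\delta$. Starting from $L_0=0$ and $M_0=1$, use $\liminf k\alpha_k=0$ to choose integers $K_j>L_{j-1}$ with
$$
M_{j-1}Q_j^{4n_j}K_j\alpha_{K_j}\le2^{-j}/8,
$$
and set $L_j=K_jQ_j^{4n_j}$ and $M_j=\max\{M_{j-1},16n_j2^j/\alpha_{L_j}\}$. The sample $(j,i)$ has probability $1/(K_jQ_j^{2i-1})$ and loss
$$
f(x;(j,i))=\frac{M_j}2\operatorname{dist}(x,H_{j,i})^2 .
$$
These probabilities sum to at most $\delta/2$. The remaining mass carries the zero loss. Assumption A holds with $x^\star=0$ and $\sigma=0$.

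A proximal step on $(j,i)$ covers the fraction $\alpha M_j/(1+\alpha M_j)$ of the way to the projection onto $H_{j,i}$. From a point of the unit ball, it therefore moves at most $\alpha M_j$, and it ends within $1/(\alpha M_j)$ of that projection.

**The order of arrival.** Let $T_{j,i}$ be the first time that $(j,i)$ is sampled. A union bound and Markov's inequality show, respectively, that the events $T_{j,i}\le K_jQ_j^{2i-2}$ and $T_{j,i}>K_jQ_j^{2i}$ each have probability at most $1/Q_j$. With probability at least $1-\delta$, none of them occurs. We work on this event. The samples then first appear in lexicographic order, and $T_{j,i}\in(K_j,L_j]$.

**Tracking the path.** Let $y_1=w_1$. If $k=T_{j,i}$, let $y_{k+1}$ be the projection of $y_k$ onto $H_{j,i}$, and otherwise let $y_{k+1}=y_k$. Just after time $T_{j,i}$, this sequence equals $ru_{j,i}$ for some $r\in[3/4,1]$.

Proximal maps are nonexpansive, so $\|x_n-y_n\|\le\sum_{k<n}\eta_k$, where $\eta_k=\|\operatorname{prox}_{\alpha_k}(y_k;S_k)-y_{k+1}\|$. There are three kinds of terms.

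- The first arrivals of stage $j$ contribute at most $2n_j/(\alpha_{L_j}M_j)\le2^{-j}/8$ in total.
- Samples of earlier stages arriving during $(K_j,L_j]$ contribute at most $M_{j-1}L_j\alpha_{K_j}\le2^{-j}/8$.
- At every other time, the loss is zero or its half-space contains $y_k$, by the second fact above. Then $\eta_k=0$.

Thus $\|x_n-y_n\|\le1/4$ for all $n$. For every $j$, we have $\langle x_n,w_0\rangle\ge1/2$ at $n=T_{j,n_j}+1$ and $\langle x_n,w_0\rangle\le1/4$ at $n=L_j+1$. The iterates do not converge weakly. ∎

## References

[1] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.*, 29, 2019.

[2] A. Attia, M. Schliserman, U. Sherman, and T. Koren. Fast last-iterate convergence of SGD in the smooth interpolation regime. Preprint, 2025.

[3] M. Bačák. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter, 2014.

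[4] M. Bačák. A variational approach to stochastic minimization of convex functionals. *Pure Appl. Funct. Anal.*, 3, 2018.

[5] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, second edition, 2017.

[6] P. Bianchi. Ergodic convergence of a stochastic proximal point algorithm. *SIAM J. Optim.*, 26, 2016.

[7] H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel J. Math.*, 29, 1978.

[8] M. Dereziński and X. Dong. Last-iterate convergence of randomized Kaczmarz and SGD with greedy step size. Preprint, 2026.

[9] I. Evron, R. Levinstein, M. Schliserman, U. Sherman, T. Koren, D. Soudry, and N. Srebro. From continual learning to SGD and back: better rates for continual linear models. Preprint, 2025.

[10] G. Garrigos, D. Cortild, L. Ketels, and J. Peypouquet. Last-iterate complexity of SGD for convex and smooth stochastic problems. Preprint, 2025.

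[11] O. Güler. On the convergence of the proximal point algorithm for convex minimization. *SIAM J. Control Optim.*, 29, 1991.

[12] N. Hermer, D. R. Luke, and A. Sturm. Nonexpansive Markov operators and random function iterations for stochastic fixed point problems. *J. Convex Anal.*, 30, 2023.

[13] H. S. Hundal. An alternating projection that does not converge in norm. *Nonlinear Anal.*, 57, 2004.

[14] J. I. Madariaga. Convergence of the iterates of the stochastic proximal gradient method. arXiv:2604.13388, 2026.

[15] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[16] N. Pischke. Weak convergence of the stochastic proximal point method in metric spaces. arXiv:2605.20805, 2026.

[17] H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

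[18] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *ICML*, 2013.

[19] E. M. Stein. On the maximal ergodic theorem. *Proc. Natl. Acad. Sci. USA*, 47, 1961.

[20] K. K. T. Vaidyan, M. P. Friedlander, and A. Alacaoglu. Convergence rate of the last iterate of stochastic proximal algorithms. arXiv:2602.05489, 2026.

[21] M. Zamani and F. Glineur. Exact convergence rate of the subgradient method by using Polyak step size. Preprint, 2024.

[22] Optimal last-iterate learning rates for stochastic subgradient and proximal point methods with constant stepsizes. arXiv:2612.11644, 2026.
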